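# Sampling and stable recovery of operators with unknown delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how stably an operator can be recovered from its response to one input when its spreading support is unknown and the possible delays fill a long interval $[-A,A]$. We use the class for which Pfander and Walnut proved identifiability: the support is enclosed by Jordan curves of total area at most $\Delta<1/2$. The number and total length of the curves, the area bound and the Doppler range are kept fixed. As $A\to\infty$, the least condition number over all identifiers is $\exp\Theta((\log A)^{1/3})$. Over weighted delta trains of sampling rate at most $D$, where $D$ exceeds a constant, it is $\exp\Theta\big((\log A)^{1/3}+\sqrt{(\log A)/D}\big)$. Periodically weighted trains attain both orders. Thus a bounded sampling rate suffices for every delay range, but optimal stability requires a rate that grows like $(\log A)^{1/3}$.

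## I. Introduction

This paper concerns the cost of not knowing where the spreading function of an operator is supported. Pfander and Walnut [1] showed that one weighted delta train stably identifies all operators whose spreading support has area below one half, has a mildly regular boundary, and lies in a given box. Their sampling rate grows with the box, and their stability constants are not estimated. We ask how far this theorem can be improved when the box is long in the delay direction, and we answer the question up to constant factors in the exponent.

### A. Operators, identifiers and sampling rates

A Hilbert–Schmidt operator on $L^2(\mathbb R)$ can be written as
$$Hf(x)=\int h(x,t)f(x-t)\,dt,\qquad h(x,t)=\int\eta(t,\nu)e^{2\pi i\nu(x-t)}\,d\nu .$$
Here $h$ is the impulse response, $\eta$ is the spreading function, $t$ is the delay and $\nu$ is the Doppler shift. We write $\|H\|=\|\eta\|_2=\|h\|_2$ for the Hilbert–Schmidt norm and $T_\tau$ for translation by $\tau$.

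**Definition 1.1.** A distribution $g$ *identifies* a class $\mathcal H$ if there are $0<\alpha\le\beta<\infty$ with
$$\alpha\|H_1-H_2\|\le\|H_1g-H_2g\|_2\le\beta\|H_1-H_2\|,\qquad H_1,H_2\in\mathcal H. \tag{1}$$
The *condition number* of $g$ on $\mathcal H$ is the infimum of $\beta/\alpha$. It is infinite if (1) cannot be satisfied.

If $\eta\in C_c^\infty$, then $Hg$ is defined for every distribution $g$. Our lower bounds use only such operators, so they do not depend on how $Hg$ is interpreted for the others.

A *weighted delta train* is a sum $g=\sum_{\lambda\in\Lambda}c_\lambda\delta_\lambda$ with $\Lambda$ locally finite and all $c_\lambda\neq0$. For such $g$ we have $Hg(x)=\sum c_\lambda h(x,x-\lambda)$. The *sampling rate* is the lower Beurling density
$$\liminf_{r\to\infty}\ \inf_x\ \#(\Lambda\cap[x,x+r])/r .$$
As in [1], identification by a delta train is called *operator sampling*. It is called *regular* if the deltas lie on a lattice and have periodic weights.

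### B. Operators with unknown spreading support

Fix $B,U>0$, $N\in\mathbb N$ and $0<\Delta<1/2$.

**Definition 1.2.** The class $\mathcal H_A$ consists of the Hilbert–Schmidt operators whose spreading support

1. lies in $[-A,A]\times[-B,B]$, and
2. is covered by the interiors of at most $N$ Jordan curves, of total length at most $U$ and total interior area at most $\Delta$.

Let $\kappa(g,A)$ be the condition number of $g$ on $\mathcal H_A$. Let $\kappa(A)$ be its infimum over all distributions, and $\kappa(A,D)$ its infimum over weighted delta trains of sampling rate at most $D$.

This is the class of [1, Section II-F]. It models a channel with a bounded number of scattering clusters at unknown, and possibly very different, delays.

### C. Relation to other work

The area-one threshold for a known support goes back to Kailath [2] and Bello [3], and was proved in [4], [5]. For unknown supports, identifiability below area one half is due independently to Heckel and Bölcskei [6] and to Pfander and Walnut [1]. These are the results closest to ours. Both rest on Gabor matrices of full spark [7], [8]. They obtain $\alpha>0$ because finitely many submatrices are invertible, which gives $\kappa(A)<\infty$ but no rate of growth.

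Quantitative results are known in other regimes. Krahmer, Mendelson and Rauhut [9] proved the restricted isometry property of order $s$ for random $L\times L^2$ Gabor matrices when $L\ge Cs\log^2s\log^2L$. The corresponding area $s/L$ tends to zero as $L$ grows. Vlačić, Aubel and Bölcskei [10] treated separated *discrete* sets of delays and Doppler shifts, and their estimates need no bounding box. Our lower bound shows that the box cannot be removed for supports with interior. We know of no earlier determination of the growth of $\kappa(A)$ or $\kappa(A,D)$.

Several of our tools are classical. Counting distinguishable bandlimited signals goes back to Kolmogorov and Tikhomirov [11]. Combining a net with small-ball estimates is standard for random matrices [12]. The first step of Lemma 3.1 is a selection argument of Wiman–Valiron type [13]. The passage from $\ell^\infty$ to $\ell^2$ estimates by a bandlimited window is familiar from sampling theory [14]. The main new ingredient is a determinant estimate for band matrices with bandlimited diagonals (Lemmas 3.1 and 3.4). It makes the net argument work for every area below one half.

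## II. Main results

Constants in this section depend only on $B,U,N,\Delta$, unless stated otherwise.

### A. The optimal condition number

**Theorem 2.1.** *There are $c,C,D_0,A_0>0$ such that for $A\ge A_0$,*
$$c(\log A)^{1/3}\le\log\kappa(A)\le C(\log A)^{1/3},$$
*and for $A\ge A_0$ and $D\ge D_0$,*
$$c\left((\log A)^{1/3}+\sqrt{\frac{\log A}{D}}\right)\le\log\kappa(A,D)\le C\left((\log A)^{1/3}+\sqrt{\frac{\log A}{D}}\right).$$
*Both upper bounds are attained by regular operator sampling.*

**Remark 2.2.** (1) The condition number grows faster than every power of $\log A$ and more slowly than every power of $A$. In particular, no distribution identifies $\bigcup_A\mathcal H_A$.

(2) At a fixed rate $D\ge D_0$, the order of $\log\kappa(A,D)$ is $\sqrt{\log A}$. Such trains are therefore less stable than the best identifiers. The optimal order is reached exactly when $D$ is at least a constant multiple of $(\log A)^{1/3}$.

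### B. Lower bounds

**Theorem 2.3.** *There is $c>0$ such that the following hold for all sufficiently large $A$.*

(i) *Every distribution $g$ satisfies $\log\kappa(g,A)\ge c(\log A)^{1/3}$.*

(ii) *If $1\le D\le(\log A)^{1/3}$, every weighted delta train of sampling rate at most $D$ satisfies $\log\kappa(g,A)\ge c\sqrt{(\log A)/D}$.*

**Remark 2.4.** (1) The proof uses only operators supported in one small square of unknown delay. Part (ii) assumes neither that the deltas are separated nor that the weights are periodic.

(2) The exponents come from a count. Up to an error $e^{-n}$, a suitable operator sees only about $n^2$ coordinates of its input, each to about $n$ digits. It can therefore distinguish about $e^{n^3}$ delays. A train of rate $D$ supplies only about $Dn$ coordinates, which gives $e^{Dn^2}$ delays.

### C. Upper bounds by regular operator sampling

A *$\rho$-cell* is a square $[p\rho,(p+1)\rho)\times[q\rho,(q+1)\rho)$ with $p,q\in\mathbb Z$. The next theorem gives one identifier for all supports covered by a fixed number of cells of total area less than one. We will apply it to differences $H_1-H_2$.

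**Theorem 2.5.** *Let $B>0$, $0<\rho\le1$ and $m\in\mathbb N$ satisfy $m\rho^2<1$. There are $C,D_0,A_0$, depending only on $B,\rho,m$, with the following property.*

*Let $A\ge A_0$, let $D$ be an integer with $D_0\le D\le(\log A)^{1/3}$, and put $L=6\lceil A\rceil D$. Choose $c_0,\dots,c_{L-1}$ independently and uniformly in the unit disc, extend them with period $L$, and let $g=\sum_nc_n\delta_{n/D}$. Then, with probability at least $1-1/A$,*
$$e^{-C\sqrt{(\log A)/D}}\,\|H\|\le\|Hg\|_2\le\sqrt m\,D\,\|H\| \tag{2}$$
*simultaneously for all $H$ whose spreading support lies in $[-A,A]\times[-B,B]$ and is covered by at most $m$ $\rho$-cells.*

### D. One identifier for all delay ranges

If periodicity is given up, the delay range need not be known when the identifier is chosen.

**Theorem 2.6.** *For every integer $D\ge D_0$ there is a single train $g=\sum_nc_n\delta_{n/D}$, with $|c_n|\le1$, such that*
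$$\log\kappa(g,A)\le C\sqrt{(\log A)/D}$$
*for all $A\ge A_1(D)$.*

By Theorem 2.3(ii), this order is optimal for all large $A$.

## III. Proofs of Theorems

### A. Proof of Theorem 2.3

Fix $0<\rho_0\le\min(B,1/4)$ with $16\rho_0\le U$ and $16\rho_0^2\le\Delta$, and let $Q=[-\rho_0,\rho_0]^2$. If $0\le\tau\le A-1$, every operator with spreading support in $Q+(\tau,0)$ belongs to $\mathcal H_A$.

Suppose that (1) holds, and scale $g$ so that $\beta=1$. Since $0\in\mathcal H_A$, we have $\|Hg\|_2\le\|H\|$ on $\mathcal H_A$. Suppose also that $P$ has spreading support in $Q$, and that $\tau,\tau'\in[0,A-1]$ are at least $1$ apart. Then $PT_\tau$ and $PT_{\tau'}$ have disjoint spreading supports, so
$$\alpha\sqrt2\,\|P\|\le\|PT_\tau g-PT_{\tau'}g\|_2. \tag{3}$$

*Proof of (i).* Put $\pi(t,\nu)f(x)=e^{\pi it\nu}e^{2\pi i\nu(x-t)}f(x-t)$, so that $\pi(z)^*=\pi(-z)$. Choose an even function $\psi\in C_c^\infty(Q)$ with $\psi\ge0$ and $\int\psi=1$. For $n\in\mathbb N$, let
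$$P_0=\int n^2\psi(nz)\,\pi(z)\,dz,\qquad P=P_0^n .$$
The operator $P_0$ is a self-adjoint contraction with spreading support in $Q/n$, and $\|P_0\|\le Cn$. Spreading supports add under composition, so that of $P$ lies in $Q$.

The unit Gaussian $\varphi$ satisfies $\langle\pi(z)\varphi,\varphi\rangle=e^{-\pi|z|^2/2}$. Hence $P_0$ has operator norm at least $e^{-\pi\rho_0^2/n^2}$, and $\|P\|\ge e^{-1}$.

Let $V$ be spanned by the eigenvectors of $P_0$ whose eigenvalues have modulus at least $e^{-1}$. Then $\dim V\le e^2\|P_0\|^2\le Cn^2$. The vectors
$$v_\tau=P_0T_\tau g,\qquad \tau=0,\dots,\lfloor A\rfloor-1,$$
have norm at most $Cn$. The ball of this radius in $V$ can be covered by $e^{C'n^3}$ sets of diameter $e^{-n}$.

Take $n=\lfloor c(\log A)^{1/3}\rfloor$ with $c$ small. Then two of the vectors, $v_\tau$ and $v_{\tau'}$, have projections to $V$ within $e^{-n}$ of each other. On $V^\perp$ the operator norm of $P_0^{n-1}$ is at most $e^{1-n}$. Therefore
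$$\|PT_\tau g-PT_{\tau'}g\|_2=\|P_0^{n-1}(v_\tau-v_{\tau'})\|_2\le Cne^{-n}.$$
Together with (3), this proves (i). ∎

*Proof of (ii).* Choose $u\in C_c^\infty(-\rho_0,\rho_0)$ with $\|u\|_2=1$. Choose $\phi$ with $\widehat\phi\in C_c^\infty(-\rho_0,\rho_0)$, $\widehat\phi\ge0$ and $\phi(0)=1$. Then $|\phi|\le1$, and for some $C_1$ we have $|\phi(x)|\le e^{-1}$ when $|x|\ge C_1$.

The weights of $g$ are bounded. Indeed, let $u_s=s^{-1/2}u(\cdot/s)$ with $0<s\le 1$. The operator $f\mapsto\phi(\cdot-\lambda)(u_s*f)$ has norm $\|\phi\|_2$ and spreading support in $Q$. For small $s$, the response to $\delta_\lambda$ is disjoint from the responses to the other deltas. Letting $s\to0$ gives $|c_\lambda|\le\|\phi\|_2$.

Let $n=\lfloor c\sqrt{(\log A)/D}\rfloor$, with $c$ small. For large $A$ we have $D\le e^n$. Set
$$w_0=\phi(\cdot/n),\qquad w=w_0^n,\qquad Pf=w\cdot(u*f).$$
The spreading support of $P$ lies in $Q$. Since $1=w(0)\le\sqrt{2\rho_0}\,\|w\|_2$, we have $\|P\|\ge1$.

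Write $g_\tau=u*T_\tau g$. The upper bound in (1) gives $\|w_0g_\tau\|_2\le\|w_0\|_2\le C\sqrt n$. Hence
$$\|wg_\tau\|_{L^2(|x|>C_1n)}\le C\sqrt n\,e^{-n}. \tag{4}$$

Some half-open interval of length $A$ contains at most $2DA$ points of $\Lambda$, since otherwise the rate would be at least $2D$. The class is invariant under conjugation by translations, so we may take this interval to be $[-A,0)$.

Let $r=C_1n+1$, and let $\tau$ run over the multiples of $3r$ in $[3r,A-2r]$. On $|x|\le C_1n$, the function $g_\tau$ involves only the points $\lambda$ with $|\lambda+\tau|\le r$. These intervals are disjoint subsets of $[-A,0)$, and there are at least $A/(6r)$ of them. So at least $A/(12r)$ of them contain at most $k=\lceil24Dr\rceil$ points.

For each such $\tau$, list the weights $c_\lambda$ and the positions $\lambda+\tau$, padding the list with zero weights to length $k$. Round all entries to accuracy $e^{-n}/k$. The number of possible rounded lists is at most
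$$(Cnke^n)^{3k}\le e^{C'Dn^2}\le\sqrt A ,$$
provided $c$ is small. Two values $\tau\ne\tau'$ therefore give the same list. For these,
$$\|g_\tau-g_{\tau'}\|_{L^2(|x|\le C_1n)}\le Ce^{-n}.$$
Combining this with (3) and (4) gives $\alpha\le C\sqrt n\,e^{-n}$. ∎

### B. Two lemmas on entire functions

We use the following standard facts [15]. Let $f$ be entire, of exponential type at most $\sigma$, and bounded on $\mathbb R$. Then
$$|f(z)|\le e^{\sigma|\operatorname{Im}z|}\sup_{\mathbb R}|f|,\qquad \sup_{\mathbb R}|f'|\le\sigma\sup_{\mathbb R}|f|, \tag{5}$$
and for $y>0$,
$$\log|f(x_0+iy)|\le\sigma y+\frac y\pi\int\frac{\log|f(x_0+x)|}{x^2+y^2}\,dx. \tag{6}$$

The first lemma says that a band matrix with slowly varying diagonals has a minor of nearly full order that is not too small. The exponent $M^2$ is what leads to the exponent $1/3$ in Theorem 2.1.

**Lemma 3.1.** *For $b_0>0$ and an integer $\ell\ge4$, there is $C=C(b_0,\ell)$ with the following property. Let $M\in\mathbb N$, $n=\ell M$ and $n'=n-3M$. Let $G_0,\dots,G_{M-1}$ be entire functions with*
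$$|G_k(z)|\le e^{b_0|\operatorname{Im}z|},\qquad\max_k\sup_{\mathbb R}|G_k|=1,$$
*and put $G_k=0$ for all other $k$. Then the matrix*
$$\mathbf G(z)=\big(G_{j-s}(z+j/M)\big)_{M\le j<n,\ 0\le s<n}$$
*has a minor $\Phi(z)$ of order $n'$ with $\sup_{\mathbb R}|\Phi|\ge e^{-CM^2}$.*

*Proof.* Let $q\ge4\ell$ be an integer, to be chosen in terms of $b_0$ and $\ell$. Put $r=qM$.

*Step 1: a disc on which the diagonals grow slowly.* By the three lines theorem,
$$\mu(u)=\log\max_k\sup_x|G_k(x+iu)|$$
is convex. Since $\mu(0)=0$ and $\mu(u)\le b_0|u|$, it is $b_0$-Lipschitz.

The second differences $\mu(u+r)-2\mu(u)+\mu(u-r)$ at $u=r,2r,\dots,qr$ sum to at most $2b_0r$. One of them, say the one at $u_0$, is therefore at most $2b_0M$. Let $\lambda$ be the slope of the chord of $\mu$ over $[u_0-r,u_0+r]$. Then $|\lambda|\le b_0$, and
$$\mu(u_0+u)\le\mu(u_0)+\lambda u+b_0M,\qquad|u|\le r .$$

Choose $z_1$ with $\operatorname{Im}z_1=u_0$ and $\max_k|G_k(z_1)|\ge e^{\mu(u_0)}/2$. Define
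$$\widetilde G_k(z)=e^{-(b_0+1)M-\mu(u_0)+i\lambda z}\,G_k(z_1+z),\qquad f_\omega(z)=\sum_k\widetilde G_k(z)\,\omega^{-k}\quad(|\omega|=1).$$
Then $|f_\omega(z)|\le Me^{-M}\le1$ for $|z|\le r$.

By Mahler's inequality [16], each coefficient of a polynomial of degree less than $M$ has modulus at most $2^{M-1}$ times the geometric mean of the polynomial's modulus on the unit circle. Consequently,
$$\operatorname*{mean}_{|\omega|=1}\big(-\log|f_\omega(0)|\big)\le(b_0+2)M. \tag{7}$$

*Step 2: most $f_\omega$ are nearly constant on a segment.* Suppose that $f$ is entire, $|f|\le1$ on $|z|\le r$, and $E=-\log|f(0)|<\infty$. Then, with means taken with respect to area and with $C'$ absolute,
$$\operatorname*{mean}_{|z|\le r/4}(-\log|f|)\le E,\qquad\operatorname*{mean}_{|z|\le r/2}|f'/f|\le C'E/r. \tag{8}$$

The first inequality is subharmonicity. For the second, use the Poisson–Jensen formula. It writes $-\log|f|$ as a nonnegative harmonic function plus the Green functions $\Gamma(\cdot,a)$ of the disc at the zeros $a$. The values of these summands at $0$ add up to $E$.

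It suffices to see that the mean gradient of each summand on $|z|\le r/2$ is at most $C'/r$ times its value at $0$. For the harmonic summand, and for $|a|>3r/4$, this is Harnack's gradient estimate. For $|a|\le3r/4$, it follows from $|\nabla\Gamma(z,a)|\le|z-a|^{-1}+2/r$ and $\Gamma(0,a)\ge\log(4/3)$. This proves (8).

Now choose $z$ uniformly in $|z|\le r/4$. Independently, let $\Omega$ be a uniformly random rotation of the $n$th roots of unity. Put $\theta=1/(4\sqrt\ell)$, and call $\omega\in\Omega$ *good* if
$$\int_0^\ell|f_\omega'/f_\omega|(z+x)\,dx\le\theta\qquad\text{and}\qquad-\log|f_\omega(z)|\le2\ell(b_0+2)M .$$
By (7) and (8), the two left sides have expectations at most $4C'\ell(b_0+2)/q$ and $(b_0+2)M$.

Fix $q$ so large that, by Markov's inequality, each condition fails with probability at most $1/(2\ell)$. We can then choose $z$ and $\Omega$ with at least $n-M$ good points. Keep exactly $n-M$ of them. For each of these,
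$$|f_\omega(z+x)/f_\omega(z)-1|\le e^\theta-1\le2\theta,\qquad0\le x\le\ell. \tag{9}$$

*Step 3: singular values.* Form $\widetilde{\mathbf G}$ from the $\widetilde G_k$. Let $V=n^{-1/2}(\omega^s)$, with rows $0\le s<n$ and columns indexed by the points kept. The columns of $V$ are orthonormal.

The $(j,\omega)$ entry of $\widetilde{\mathbf G}(z)V$ is $n^{-1/2}\omega^jf_\omega(z+j/M)$. By (9),
$$\widetilde{\mathbf G}(z)V=(V'+\mathcal E)\operatorname{diag}\big(f_\omega(z)\big),$$
where $V'$ is $V$ without its first $M$ rows, and $\|\mathcal E\|_{HS}^2\le4\theta^2n=M/4$.

The matrix $V'$ is isometric on a subspace of codimension at most $M$. The matrix $\mathcal E$ has at most $M$ singular values above $1/2$. Hence $V'+\mathcal E$ is bounded below by $1/2$ on a subspace of dimension $n'$. It follows that $\widetilde{\mathbf G}(z)$ has $n'$ singular values that are at least $e^{-CM}$.

By the Cauchy–Binet formula, the squared moduli of the minors of order $n'$ sum to at least the squared product of these singular values. There are at most $4^n$ such minors. So one of them has modulus at least $e^{-CM^2}$.

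The rows of $\mathbf G(z_1+z)$ are those of $\widetilde{\mathbf G}(z)$ multiplied by factors of modulus at least $e^{-b_0(q+1)r}\ge e^{-CM}$. The corresponding minor $\Phi$ of $\mathbf G$ thus satisfies $|\Phi(z_1+z)|\ge e^{-CM^2}$. Finally, $\Phi$ has type at most $b_0n$, and $|\operatorname{Im}(z_1+z)|\le CM$. The lemma now follows from (5). ∎

The second lemma spreads a lower bound at one point over many integers. A small complex shift avoids possible zeros at the integers. A *window of length $2Y$* is a set of $2Y$ consecutive integers.

**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. Let $\sigma>0$ and $Y_0,J\in\mathbb N$. Let $f$ be entire, with*
$$|f(z)|\le e^{\sigma|\operatorname{Im}z|},\qquad\sup_{\mathbb R}|f|\ge e^{-\sigma Y_0}.$$
*Then there are $Y\in\{2Y_0,4Y_0,\dots,2^JY_0\}$ and a window $W$ of length $2Y$ such that, for each $0<\delta<1/e$, some $\zeta$ with $|\zeta|=\delta$ satisfies*
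$$\sum_{j\in W}\big(\sigma-\log|f(j+\zeta)|\big)\le C_0\sigma Y\Big(\frac YJ+\log\frac1\delta\Big). \tag{10}$$
*All terms of this sum are nonnegative.*

*Proof.* Applying (5) to $f(\cdot+iY_0)$, we find a real $x_0$ with $|f(x_0+iY_0)|\ge e^{-3\sigma Y_0}$. Put $u(x)=-\log|f(x_0+x)|\ge0$. By (6),
$$\int\frac{u(x)}{x^2+Y_0^2}\,dx\le4\pi\sigma .$$
For every $x$, the sum of $Y^{-2}$ over those $Y=2^sY_0$, $s\ge1$, for which $|x|\le2Y$ is at most $C/(x^2+Y_0^2)$. Hence one of the $J$ permitted values of $Y$ satisfies
$$\int_{-2Y}^{2Y}u\le C\sigma Y^2/J. \tag{11}$$
Take a window $W\subset[x_0-Y,x_0+Y]$ of length $2Y$.

The function $v=\sigma-\log|f|$ is nonnegative and superharmonic on $|\operatorname{Im}z|<1$. Let $v_j(r)$ be its mean on the circle $|z-j|=r$. Let $N_j$ be the number of zeros of $f$ in $|z-j|<1/2$.

The Poisson kernel bound gives $v(x)\ge v_j(1/2)/3$ for real $x$ with $|x-j|\le1/4$. With Jensen's formula, this yields
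$$v_j(\delta)\le v_j(1/2)+N_j\log\frac1\delta\le6\int_{j-1/4}^{j+1/4}v(x)\,dx+N_j\log\frac1\delta .$$

The discs $|z-j|<1/2$, $j\in W$, are disjoint and lie within distance $2Y$ of $x_0+iY_0$. Jensen's formula on the concentric circle of radius $4Y$ gives
$$\log2\cdot\sum_{j\in W}N_j\le5\sigma Y+3\sigma Y_0 .$$
Summing over $j$ and using (11), we obtain (10) on average over $|\zeta|=\delta$. It therefore holds for some $\zeta$. ∎

### C. Proof of Theorem 2.5

In this subsection constants depend only on $B,\rho,m$, and $A$ is large in terms of these.

#### 1) Parameters and the discrete problem

Choose $\varepsilon,\gamma\in(0,1/2)$ with
$$m(\rho+\gamma)(\rho+5\gamma)(1+\gamma)\le1-3\varepsilon. \tag{12}$$
Choose integers $\ell\ge6/\varepsilon$ and $J\ge4\pi(B+2)C_0/(\varepsilon\gamma^2)$. Put $b=2\pi(B+2)/D$. Choose an integer $D_0\ge1/\gamma$ such that $b\le1/2$ and $C_0b\le\varepsilon/2$ whenever $D\ge D_0$. Finally, let
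$$R=\left\lceil\sqrt{\frac{(4m+6)\log A}{\varepsilon\gamma^2D}}\ \right\rceil .$$
Then $R\ge(\log A)^{1/3}\ge D$.

A *pattern* is a list of $m$ pairs $(K_i,I_i)$ of the following form:

- $K_i$ consists of $\lceil\rho D\rceil$ consecutive integers in $[-2AD,2AD]$;
- $I_i=[q_i\rho-\gamma,(q_i+1)\rho+\gamma]\subset[-B-2,B+2]$, with $q_i\in\mathbb Z$.

There are at most $(CAD)^m\le A^{2m}$ patterns. The set $K=\bigcup K_i$ has at most $mD$ elements.

A *tuple* for a pattern is a family $F=(F_k)_{k\in\mathbb Z}$ of bounded continuous functions such that
$$\operatorname{supp}\widehat{F_k}\subset D^{-1}\bigcup_{i:\,k\in K_i}I_i .$$
In particular, $F_k=0$ for $k\notin K$, and each $F_k$ is entire of type at most $b$. Define
$$\|F\|_\infty=\max_k\sup_{\mathbb R}|F_k|,\qquad y_F(j)=\sum_kc_{j-k}F_k(j).$$
We will show that, with probability at least $1-1/A$,
$$\sup_j|y_F(j)|\ge e^{-CR}\|F\|_\infty\quad\text{for all patterns and all tuples.} \tag{13}$$

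We use windows of length $2Y$ with $RD\le Y\le CRD$, and we write
$$\delta=\delta_Y=e^{-\gamma^2Y/D}.$$
For $j$ in such a window and $k\in K$, the indices $j-k$ lie among $4AD+2Y\le L$ consecutive integers. The weights that occur in one window are therefore independent.

#### 2) Counting tuples

**Lemma 3.3.** *Fix a pattern and a window $W$ of length $2Y$. The tuples with $\|F\|_\infty\le2$ can be divided into at most $(CY/\delta)^{4(1-3\varepsilon)Y}$ classes, so that any two tuples $F,F'$ in one class satisfy $|F_k(j)-F_k'(j)|\le C\delta$ for all $k$ and all $j\in W$.*

*Proof.* After a translation, $W\subset[-Y,Y]$. Let $n=\lfloor\gamma^2Y/D\rfloor$ and $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. Let $\phi$ be the multiple of $\operatorname{sinc}^{2n}(\gamma x/(nD))$ with integral one. Its spectrum lies in $[-\gamma/D,\gamma/D]$. From
$$\int_{|x|>1}\operatorname{sinc}^{2n}\le2\pi^{-2n},\qquad\int\operatorname{sinc}^{2n}\ge(2/\pi)^{2n},$$
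we get $\int_{|x|>\gamma Y}\phi\le2\cdot4^{-n}\le8\delta$.

Put $P=2(1+\gamma)Y$ and $w=\chi_{[-P/2,P/2]}*\phi$. Then $w\ge0$, the $P\mathbb Z$-translates of $w$ sum to one, and $w\ge1-8\delta$ on $[-Y,Y]$. So the $P$-periodization of $wF_k$ is bounded by $2$, and it is within $32\delta$ of $F_k$ on $[-Y,Y]$.

This periodization is a trigonometric polynomial. Its frequencies are points of $P^{-1}\mathbb Z$ within distance $\gamma/D$ of the permitted spectrum of $F_k$. By (12), the total number of coefficients, over all $k$, is at most
$$m\lceil\rho D\rceil\big((\rho+4\gamma)P/D+1\big)\le2(1-3\varepsilon)Y .$$
Each coefficient has modulus at most $2$. Rounding their real and imaginary parts to multiples of $\delta/Y$ defines the classes. ∎

#### 3) Small-ball estimates

Call a tuple $F$ *nondegenerate* on a window $W$ of length $2Y$ if
$$\mathbb P\Big(\max_{j\in W}|y_F(j)|\le r\Big)\le r^{4(1-\varepsilon)Y}\delta^{-2\varepsilon Y},\qquad0<r\le1. \tag{14}$$
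This is a deterministic property of $F$ and $W$.

**Lemma 3.4.** *There is a set $\mathcal Y$ of at most $mJ$ integers in $[RD,CRD]$ with the following property. For every pattern and every tuple with $\|F\|_\infty=1$, there are $Y\in\mathcal Y$, a window $W$ of length $2Y$, and a tuple $F'$ for the same pattern, such that $F'$ is nondegenerate on $W$ and*
$$\|F'\|_\infty\le2,\qquad\|F-F'\|_\infty\le2\delta_Y .$$

*Proof.* *Step 1: clusters.* Start with $M=D$ and the left endpoints $k_0$ of the sets $K_i$. The intervals $[k_0,k_0+M)$ cover $K$. As long as two endpoints are less than $\ell M$ apart, discard the larger one and replace $M$ by $(\ell+1)M$. The covering property is preserved.

After at most $m-1$ steps we have at most $m$ intervals, which we call *clusters*. They have a common length $M$ with
$$D\le M\le(\ell+1)^{m-1}D,$$
and their left endpoints are at least $n=\ell M$ apart. Put $n'=n-3M$. The *size* of a cluster is the maximum of $\sup_{\mathbb R}|F_k|$ over its elements $k$.

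Let $C_1$ be an integer constant, fixed in Step 2. Set
$$R_i=(2^JC_1)^iR,\qquad\mathcal Y=\{2^sC_1R_iD:\ 1\le s\le J,\ 0\le i<m\}.$$
One cluster has size one. Hence one of the $m$ intervals $[e^{-R_{i+1}},e^{-R_i})$, $0\le i<m$, contains no size. Fix such an $i$.

Let $[k_0,k_0+M)$ be the leftmost cluster whose size $a$ is at least $e^{-R_i}$. Then
$$\sup_{\mathbb R}|F_k|<e^{-R_{i+1}}\qquad\text{for }k<k_0. \tag{15}$$

*Step 2: a large minor.* Consider the matrix
$$\mathbf F(z)=\big(F_{k_0+j-s}(z+j)\big)_{M\le j<n,\ 0\le s<n}.$$
By the separation of the clusters, only the chosen cluster contributes to it.

Apply Lemma 3.1 to $G_k(z)=a^{-1}F_{k_0+k}(Mz)$, $0\le k<M$, with $b_0=2\pi(B+2)(\ell+1)^{m-1}$. We obtain a minor $\Phi$ of $\mathbf F$, of order $n'$, with $\sup_{\mathbb R}|\Phi|\ge a^{n'}e^{-CM^2}$.

Put $f=M^{-n'}\Phi$ and $\sigma=bn'$. Each row of $\mathbf F$ has at most $M$ nonzero entries, so $|f(z)|\le e^{\sigma|\operatorname{Im}z|}$. Since $M\le n'$ and $M\le CR\le CR_i$,
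$$-\log\sup_{\mathbb R}|f|\le n'(\log M+R_i)+CM^2\le C_1n'R_i$$
for a suitable constant $C_1$, which we now fix. The right side is at most $\sigma Y_0$, where $Y_0=C_1R_iD$.

Lemma 3.2 gives $Y\in\mathcal Y$, a window $W$, and a number $\zeta$ with $|\zeta|=\delta=\delta_Y$. Define
$$F_k'=0\quad(k<k_0),\qquad F_k'=F_k(\cdot+\zeta)\quad(k\ge k_0).$$
Since $\log(1/\delta)\le Y/D\le R_{i+1}$, the estimates (5) and (15) give $\|F'\|_\infty\le2$ and $\|F-F'\|_\infty\le2\delta$.

*Step 3: block triangular structure.* Consider the integers $p$ with $\{p,\dots,p+n-1\}\subset W$, and split them into residue classes modulo $n$. Each class has at least $2Y/n-2$ elements. The terms in (10) are nonnegative, $|\Phi|\ge|f|$, and $\sigma\le bn$. So one class $\mathcal P$ satisfies
$$\sum_{p\in\mathcal P}-\log|\Phi(p+\zeta)|\le C_0bY\Big(\frac YJ+\log\frac1\delta\Big)\le\varepsilon Y\log\frac1\delta. \tag{16}$$
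The last inequality is the choice of $J$ and $D_0$.

For $p\in\mathcal P$,
$$\big(y_{F'}(p+j)\big)_{M\le j<n}=\mathbf F(p+\zeta)\,\big(c_{p-k_0+s}\big)_{0\le s<n}+e_p .$$
The vector $e_p$ comes from the later clusters, on which $k\ge k_0+n$. It therefore depends only on weights of index less than $p-k_0$.

Condition on these earlier weights, and on the weights of the current block that are not among the columns of $\Phi$. The $n'$ outputs in the rows of $\Phi$ are then an affine function of $n'$ independent uniform points of the unit disc, with determinant $\Phi(p+\zeta)$. The conditional probability that all of them have modulus at most $r$ is at most $r^{2n'}|\Phi(p+\zeta)|^{-2}$.

The blocks of weights are disjoint and increase with $p$, so these bounds multiply. The total number of rows used is at least
$$(2Y/n-2)n'\ge2Y(1-3/\ell)-2n\ge2(1-\varepsilon)Y,$$
because $n\le CD$ and $Y\ge RD$ with $R$ large. Together with (16), this proves (14). ∎

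#### 4) Proof of (13)

Fix a pattern and a window $W$ of length $2Y$, where $Y\in\mathcal Y$. From each class of Lemma 3.3 that contains a tuple nondegenerate on $W$, choose one such tuple as a *representative*. Let $E$ be the event that some representative $F''$ satisfies $\max_W|y_{F''}|<Y^2\delta$.

We have $\log Y\le C\log R$ and $\log(1/\delta)\ge\gamma^2R$. In particular $Y^2\delta\le1$. Lemma 3.3 and (14) give
$$\mathbb P(E)\le(CY^3)^{4Y}\delta^{6\varepsilon Y}\le\delta^{\varepsilon Y}=e^{-\varepsilon\gamma^2Y^2/D}\le A^{-4m-6}. \tag{17}$$

By periodicity, we need only windows that start in $[0,L)$. The number of events is then at most $A^{2m}\,mJL\le A^{2m+2}$. With probability at least $1-1/A$, none of them occurs.

Assume this, and let $\|F\|_\infty=1$. Take $Y$, $W$ and $F'$ from Lemma 3.4. After translating by a multiple of $L$, we may assume that $W$ starts in $[0,L)$. Let $F''$ represent the class of $F'$. On $W$ we have $|y_F-y_{F''}|\le CmD\delta$. Hence
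$$\max_W|y_F|\ge(Y^2-CmD)\,\delta\ge\delta\ge e^{-CR}.$$
This proves (13).

#### 5) Return to operators

Let $H$ be as in the theorem. For $0\le t<1/D$, put
$$F_k^t(x)=h(t+x/D,\ t+k/D).$$
Then $Hg(t+j/D)=y_{F^t}(j)$.

The delay interval of one cell contains at most $\lceil\rho D\rceil$ of the points $t+k/D$. So, for almost every $t$, the family $F^t$ is a tuple for some pattern. It remains a tuple for that pattern when its spectra are enlarged by $\gamma/D$ on each side.

These spectra lie in $(-1/2,1/2)$, so Parseval's identity gives
$$\int_0^{1/D}\sum_{k,j}|F_k^t(j)|^2\,dt=D\|H\|^2,\qquad\int_0^{1/D}\sum_j|y_{F^t}(j)|^2\,dt=\|Hg\|_2^2. \tag{18}$$
The upper bound in (2) follows from the Cauchy–Schwarz inequality, since $|c_n|\le1$ and $\#K\le mD$.

For the lower bound, let $w(x)=\operatorname{sinc}(\gamma x/D)$. For $p\in\mathbb Z$, apply (13) to the tuple $(w(\cdot-p)F_k^t)_k$. This gives
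$$\max_k|F_k^t(p)|^2\le e^{2CR}\sum_jw(j-p)^2\,|y_{F^t}(j)|^2 .$$
Summing over $p$, and using $\sum_pw(p)^2=D/\gamma$, we obtain
$$\sum_{k,p}|F_k^t(p)|^2\le\frac{mD^2}{\gamma}\,e^{2CR}\sum_j|y_{F^t}(j)|^2 .$$
Integrate in $t$ and apply (18). Since $D\le R\le C\sqrt{(\log A)/D}$, the lower bound in (2) follows. ∎

### D. Proof of Theorem 2.1

We first count cells, as in the rectification argument of [1, Section II-B]. A curve of length $u$ splits into at most $u/\rho+1$ arcs of length at most $\rho$, and each arc meets at most four $\rho$-cells. A cell that meets the interior of a Jordan curve, but not the curve itself, lies in that interior.

Hence, for $H_1,H_2\in\mathcal H_A$, the spreading support of $H_1-H_2$ is covered by $\rho$-cells of total area at most
$$2\Delta+8U\rho+8N\rho^2 .$$
Fix $\rho\le1$ so that this quantity is less than one. Let $m$ be the integer part of its quotient by $\rho^2$. Then $m\rho^2<1$, and both $\rho$ and $m$ are independent of $A$.

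Apply Theorem 2.5 to $H_1-H_2$, with the rate $\lfloor\min(D,(\log A)^{1/3})\rfloor$. This gives the upper bound for $\kappa(A,D)$. The choice $D=(\log A)^{1/3}$ gives the upper bound for $\kappa(A)$.

Theorem 2.3(i) gives the lower bound for $\kappa(A)$, and also for $\kappa(A,D)$ when $D\ge(\log A)^{1/3}$. Theorem 2.3(ii) covers the remaining values of $D$. ∎

### E. Proof of Theorem 2.6

Keep $\rho$ and $m$ from Section III-D, and fix $D\ge D_0$. Now let all the weights $c_n$, $n\in\mathbb Z$, be independent and uniform in the unit disc. Lemmas 3.3 and 3.4 and the estimate (17) are unchanged.

For each sufficiently large power of two $A$, form the events $E$ of Section III-C for all patterns and all windows with $Y\in\mathcal Y$. We call $A$ the *level* of these events.

We use the Lovász local lemma [17] in the following form. Consider finitely many events, each determined by some of a family of independent variables. Write $E'\sim E$ if two distinct events share a variable. If there are numbers $x_E\in[0,1)$ with
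$$\mathbb P(E)\le x_E\prod_{E'\sim E}(1-x_{E'})\qquad\text{for every }E,$$
then the events can all be avoided.

Put $x_E=A^{-2m-3}$ for an event of level $A$. A given weight occurs in at most $A^{2m+2}$ events of that level. So the sum of $x_E$ over all events involving that weight is at most $\sum_A1/A\le1/2$.

An event $E$ involves at most $2mDY$ weights. Since $1-x\ge e^{-2x}$ on $[0,1/2]$,
$$\prod_{E'\sim E}(1-x_{E'})\ge e^{-2mDY}.$$
On the other hand, (17) gives
$$\mathbb P(E)\le A^{-2m-3}e^{-\varepsilon\gamma^2Y^2/(2D)}\le x_E\,e^{-2mDY}$$
as soon as $R\ge4mD/(\varepsilon\gamma^2)$. This holds at all sufficiently large levels, because $D$ is fixed.

Every finite subfamily of the events can therefore be avoided. The events are open subsets of a compact product of closed discs, so one sequence $(c_n)$ avoids all of them. For this sequence, (13) and hence (2) hold at every sufficiently large dyadic level. Since $\mathcal H_A$ increases with $A$, the theorem follows. ∎

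## IV. Conclusion

For unknown spreading supports of area at most $\Delta<1/2$, with the Doppler range and the boundary parameters fixed, we have found the order of the logarithm of the best condition number. It is $(\log A)^{1/3}$ for arbitrary identifiers. Limiting the sampling rate to $D\ge D_0$ adds a term $\sqrt{(\log A)/D}$.

This settles the role of the delay range in the theorem of Pfander and Walnut. The sampling rate and the identifier can be made independent of that range. The stability constant cannot, whatever the identifier.

We have not matched the constants in the exponents or optimized $D_0$. Our identifiers are obtained probabilistically, and we give no efficient recovery algorithm. We also leave open the optimal order when the delay and Doppler ranges grow together.
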